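# The Price of Blockwise Access in Relative Entropy Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy coding (REC) sends a sample from a target $Q$ in about $D_{\rm KL}[Q\|P]$ bits, but general algorithms take exponential time. Practical codecs therefore code the blocks of a factorized target separately and pay an overhead for each block. We determine how much of this overhead can be removed. We allow any codebook and unlimited computation, and charge the sender only for $T$ yes/no queries, each about a single factor. Up to logarithmic factors, the optimal overhead is an explicit function of the laws of the blockwise log density ratios. An exact scheme attains it on every factorized channel, and no scheme beats it on the hardest channel with those laws. For $n$ blocks with total information $I$ and total variance $V$, the worst-case overhead is
$$\tilde\Theta\big(\min\{n,\ (I/\log T)^{1/2},\ (V/\log^2T)^{1/3}\}\big).$$
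In particular, logarithmic overhead can require $2^{\Omega(I/\log^2 I)}$ queries, even when each factor alone can be coded in linear time. We also give a polynomial-time scheme for a class of targets that contains both the hard instances and a continuous family with variable centres and widths.

## 1 Introduction

Suppose a sender observes data $X$ and wants a receiver to obtain a random sample $Z\sim Q_X$. With shared randomness, relative entropy coding does this in
$$I+\log(I+1)+\mathcal O(1)\tag{1}$$
bits on average, where $I$ is the mutual information between $X$ and $Z$ (Li and El Gamal, 2018). The general algorithms that attain (1) inspect exponentially many candidates.

In neural compression, the target usually factorizes, so one can code each block separately. This is fast, but every block pays its own overhead. He et al. (2024) report that it reaches 40–50% of the mutual information. They reduce it with an axis-aligned space partition, designed from the dimension-wise mutual information, which allows blocks about three times larger.

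Their work leads to a basic question. *If each factor is easy to handle, can the product be coded quickly with the overhead paid only once?* One could try other partitions, other search orders, backtracking, or error-correcting codes across blocks. Existing runtime lower bounds do not exclude these options, since they concern selection samplers or targets that are hard to sample.

We answer the question in a model that allows all of them. Our contributions are as follows.

- We define the *spread* $N_T$ of a factorized channel, and give an exact scheme with $T$ queries and overhead $\mathcal O((N_T+1)\log(n+I+2))$ (Theorem 3.1).
- We prove a direct-sum theorem for arbitrary codebooks, which also covers approximate samplers (Theorem 3.2). It yields a matching lower bound, up to logarithmic factors, for every choice of the blockwise laws (Theorem 3.3).
- We deduce the worst-case overhead in terms of $n$, $I$, $V$ and $T$. Sharing the dimension-wise mutual information does not remove it (Corollary 4.1).
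- We give a polynomial-time scheme for *stopped* targets. It is optimal to first order on the hard instances, and its overhead is logarithmic in $n$ for a continuous family with centres and widths unknown to the receiver (Section 4.2).

## 2 Preliminary

Logarithms are to base 2, $y^+=\max\{y,0\}$, and $c,C$ denote positive absolute constants.

**Factorized channels.** For each value of $X$, the target is $Q=Q_1\times\dots\times Q_n$, and the coding distribution is $P=P_1\times\dots\times P_n$. The blocks take values in standard Borel spaces. Put $r_j=dQ_j/dP_j$ and $\ell_j=\log r_j(Z_j)$, with $X$ random and $Z\sim Q$. We call the law of $\ell_j$ the *spectrum* of block $j$, and write
$$I=\sum_j\mathbb E[\ell_j]<\infty,\qquad V=\sum_j\operatorname{Var}[\ell_j].$$
When $P$ is the marginal of $Z$, we have $I=I[X;Z]$, and $\mathbb E[\ell_j]$ is the dimension-wise mutual information. Both parties know the channel, including all its spectra.

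**Relative entropy coding.** The parties share randomness $S$ independent of $X$. The sender transmits a word $M$ of a prefix code, which may depend on $S$, and the receiver outputs $Z=\operatorname{dec}(S,M)$. The scheme is *exact* if $Z\sim Q$ given $X$. Its *overhead* is $\mathbb E|M|-I$.

**Poisson functional representation (PFR).** Given shared samples from $P$ and a target at divergence $y$ from $P$, PFR selects a sample with exactly the target law. Its index $i$ satisfies $\mathbb E\log i\le y+\mathcal O(1)$ (Li and El Gamal, 2018). With the Elias delta code, the expected length is at most
$$y+2\log(y+1)+\mathcal O(1).\tag{2}$$

**Blockwise access.** The sender learns about $Q$ through *queries*. A query names a block $j$ and asks any yes/no question about $Q_j$. It may depend on $S$, private randomness and all earlier answers. Computation is free, both in answering queries and between them.

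Thus, a $b$-bit value of a density, of a bin probability, or of the result of an exhaustive search within a block costs $b$ queries. At finite precision, the model includes separate coding of blocks, axis-aligned space partitioning, and beam search or polar coding driven by per-block likelihoods.

## 3 Relative Entropy Coding with Blockwise Access

With $T$ queries, the sender can try about $\log T$ bits' worth of alternatives in a block. This suggests measuring the spectra at that resolution. For an integer $T\ge4$, define
$$\sigma=\lfloor\tfrac12\log T\rfloor,\qquad \Lambda_j=\lfloor \ell_j^+/\sigma\rfloor .$$
We call $\Lambda_j$ the *level* of block $j$. Let $\delta_j(L)$ be the probability that $\Lambda_j$ is not among its $L$ most likely values. The *spread* of the channel is
$$N_T=\min_{L\in\{0,1,2,\dots\}}\Big\{L+\sum_{j=1}^n\delta_j(L)\Big\}.\tag{3}$$
Taking $L=0$ gives $N_T\le n$. If every level is uniform on $w$ values, then $N_T=\min\{n,w\}$.

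### 3.1 Coding Scheme

The scheme pays the overhead in (2) a constant number of times per likely level, and once per block that has an unlikely level. Let $A=n+I+2$, and let $L$ attain (3).

1. **Covered points.** Let $\mathcal C_j$ contain $0$ and those of the $L$ most likely values $v$ of $\Lambda_j$ that satisfy $v\sigma\le A$. A point $y$ is *covered* if $\lfloor(\log r_j(y))^+/\sigma\rfloor\in\mathcal C_j$. Its *weight* $w_j(y)$ is $r_j(y)$ if it is covered, and $0$ otherwise. Put $\alpha_j=\mathbb E_{P_j}[w_j]$.

2. **Outliers.** Independently with probability $1-\alpha_j$, the sender names block $j$ and codes it alone by PFR. The target for this call is $Q_j$ conditioned on the uncovered points. Each remaining block, an *inlier*, needs a sample from $Q'_j=w_jP_j/\alpha_j$.

3. **Candidates.** The *heights* of block $j$ are the nonnegative numbers among $(v-1)\sigma,\dots,(v+2)\sigma$ in steps of $\sigma$, for $v\in\mathcal C_j$. Let $h_0$ be the largest. The parties draw a shared list of $2^{h_0}$ samples from $P_j$. Let $W_j$ be the average of $w_j/\alpha_j$ over the list. The sender keeps the list with probability $\min\{1,W_j\}$. Otherwise, it names the block and uses PFR to send a list with density proportional to $(W_j-1)^+$.

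4. **Nested bins.** A *bin* at height $h$ consists of $2^h$ candidates whose indices differ only in their last $h$ bits. In each round, every unfinished inlier descends to its next height. It must choose a sub-bin from the law $\pi_j$ proportional to total weight. At height $0$, a single candidate remains and is the output.

5. **One call per round.** The sender writes $\pi_j=(1-\eta_j)\tilde\pi_j+\eta_j\pi'_j$, where $\tilde\pi_j$ has a short description:
   - If the height drops by $\sigma$, it rounds the entries of $\pi_j$ down to multiples of $4^{-\sigma}$ and renormalizes. Here $\eta_j$ is the mass removed.
   - If the height drops by more, it takes the uniform law or a point mass, whichever allows the smallest $\eta_j$.

   With probability $\eta_j$, it replaces $\tilde\pi_j$ by the point mass at a private sample from $\pi'_j$. It reads the resulting laws by queries and makes *one* PFR call on their product, against the uniform distribution.

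Long drops cross ranges where the spectrum has no covered mass. There, a bin is either dominated by one candidate or has nearly equal weight in all its sub-bins, so $\eta_j$ is small.

### 3.2 Codelength

**Theorem 3.1.** *For every factorized channel and every $T\ge(n+I+2)^C$, the scheme is exact, makes at most $T$ queries in expectation, and satisfies*
$$\mathbb E|M|\le I+C\,(N_T+1)\log(n+I+2).$$

The proof is in Appendix A.1. The theorem bounds queries only, and the joint PFR calls can take exponential time.

### 3.3 Optimality

Our hard instance is the *graph channel*. Each $P_j$ is uniform on $\{0,1\}^m$. Draw a *profile* $K\in\{0,\dots,m\}^n$, and then independent, uniformly random functions
$$g_j:\{0,1\}^{m-K_j}\to\{0,1\}^{K_j}.$$
Let $Q_j$ be uniform on the graph $G_j=\{(p,g_j(p))\}$. Write $G=\prod_jG_j$ and $D=\sum_jK_j$. Then $\ell_j=K_j$, $D=D_{\rm KL}[Q\|P]$, and $P$ is the marginal of $Z$.

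Each factor is easy to code. The sender takes $p$ from the shared randomness and transmits $K_j$ and $g_j(p)$. The only overhead is the description of $K_j$. The next theorem limits how much of that description joint coding can save.

**Theorem 3.2 (Direct sum).** *Let $K$ have any law. Consider any scheme for the graph channel, exact or not, that makes at most $T$ queries. Put $\tau=\log(T+n+m)$, fix an integer $1\le s\le\tau$, and let $\mu$ be the probability mass function of the vector $\lfloor K/s\rfloor$. Then*
$$\mathbb P\Big[Z\in G\ \text{ and }\ |M|\le D+\log\frac1{\mu(\lfloor K/s\rfloor)}-\log n!-n\log\frac{256\tau}s\Big]\le5\cdot2^{-n}.\tag{4}$$

The proof is in Appendix A.2. Informally, the sender discovers the coordinates of its codeword in some order, and coordinate $j$ brings $K_j$ unpredictable bits. A short code must therefore spend about $K_j$ bits on that coordinate, given the earlier ones. Since there are only $n!$ orders, a codeword can serve only about $n!$ profiles at resolution $\tau$.

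A sampler with total variation error $\delta$ has $Z\in G$ with probability at least $1-\delta$, so (4) applies to approximate REC. Remark A.2 gives a variant in which the receiver even knows every $D_{\rm KL}[Q_j\|P_j]$ exactly.

For large $n$, the term $\log n!$ makes (4) vacuous. However, additional blocks cannot help, because they can be absorbed into the shared randomness. Applying the argument to a suitable subset of blocks gives the converse to Theorem 3.1.

**Theorem 3.3.** *Let $K_1,\dots,K_n$ be independent with arbitrary laws on $\{0,\dots,m\}$, and let $T\ge\max\{4,n+m\}$. Every exact scheme for the graph channel that makes at most $T$ queries in expectation satisfies*
$$\mathbb E|M|\ge I+\frac{c\,N_T}{\log(n+m)}-C.$$

The proof is in Appendix A.3. Given any channel with $\ell_j\le m$, we can let $K_j$ have the law of $\lfloor\ell_j^+\rfloor$, which preserves $N_T$. Hence, up to logarithmic factors, $N_T$ is the best guarantee that can be given in terms of these laws.

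## 4 Exemplifying the Tradeoff

### 4.1 The Worst Case Given Information and Variance

**Corollary 4.1.** *Consider factorized channels with at most $n$ blocks, $I\le I_0$ and $V\le V_0$. Let $T\ge(n+I_0+2)^C$ and*
$$n_*=\min\Big\{n,\ \Big(\frac{I_0}{\log T}\Big)^{1/2},\ \Big(\frac{V_0}{\log^2T}\Big)^{1/3}\Big\}.$$
*For the worst such channel, the optimal overhead of exact schemes with at most $T$ expected queries lies between $c\,n_*-C$ and $C(n_*+1)\log(n+I_0+2)$.*

The proof is in Appendix A.4. When $n_*=n$, coding the blocks separately is optimal up to a logarithmic factor. With enough blocks and polynomially many queries, the overhead has order $\sqrt I$ in general, and order $I^{1/3}$ when $V$ is proportional to $I$, again up to logarithms.

For any fixed $\gamma$, take $V_0=\infty$, let $n$ be a large multiple of $\log I_0$, and let $\log T$ be a small multiple of $I_0/\log^2I_0$. The lower bound then exceeds $\gamma\log I_0$. So overhead $\gamma\log I_0$ can require $2^{\Omega(I_0/\log^2I_0)}$ queries, with only $\mathcal O(\log I_0)$ blocks.

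### 4.2 A Polynomial-Time Sampler

Let $P_j$ be the law of a variable $U_j$ together with $m$ independent fair bits. We call $Q_j$ *stopped* if it can be generated as follows:

1. Draw $U_j$ from its prior.
2. Draw fair bits until a stopping time.
3. Fill in the remaining $K_j$ bits as a function of what has been drawn.

Then $\ell_j=K_j$. Graph channels have stopped targets. Assume the sender has a subroutine that says whether the next bit is still fair and, if not, returns its value.

**Theorem 4.2.** *Suppose all factors are stopped and all $K_j$ lie in a known set of $w$ values. There is an exact scheme with $nm$ subroutine calls, expected encoding and decoding time polynomial in $n$ and $m$, and overhead at most*
$$\log\binom{n+w-1}{n}+3.5\min\{n,w,m\}+1.$$

The proof is in Appendix A.5. The scheme codes one bit of every block at a time, using bins defined by linear equations. The receiver is told the *sorted* profile, but not which block has which value.

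**Optimality.** Take the graph channel with the $K_j$ independent and uniform on $\{1,\dots,m\}$, and allow at most $T$ queries, where $2nm\le T\le m^{\mathcal O(1)}$. Suppose $n\to\infty$ and $\log(m/n)/\log\log m\to\infty$. Theorem 4.2 gives overhead at most $n\log(m/n)+\mathcal O(n)$. Theorem 3.2 with $s=1$, together with (7) below, matches this. The optimal overhead is therefore
$$(1+o(1))\,n\log(m/n).$$
Separate coding pays $n\log m$. For $n=\sqrt m$, half of this can be removed, and asymptotically no more.

**Variable centres and widths.** Let $P_j$ be uniform on the circle $\mathbb R/\mathbb Z$. Choose a centre $x$, a scale $h=2^{-k}$ with $k\in\{1,\dots,m\}$, and $a\in[0,h/2]$. Consider the density
$$q(z)=\begin{cases}1/h,&|z-x|<a,\\ 1/(2h),&a\le|z-x|\le h-a,\\ 0,&\text{otherwise.}\end{cases}$$
As $a$ decreases, this moves continuously from the uniform law of width $h$ to that of width $2h$. The family thus runs continuously from width $2^{-m}$ to the prior.

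These targets are stopped. Write $z=2^{-m}(U+\sum_{t=1}^mb_t2^{t-1})$ with $U\in[0,1)$, and draw bits until $z\bmod h$ is known. Let $u\in[-h/2,h/2)$ represent $z-x$ modulo $h$. If $|u|<a$, output $x+u$. Otherwise, draw one more bit and output the representative of $z\bmod 2h$ in $x+[-h,h)$.

Consequently, any product of $n$ such densities can be coded exactly in polynomial time, with overhead at most $m\log(n+1)+3.5m+1$. The receiver needs no dimension-wise information.

## 5 Related Works

Agustsson and Theis (2020) prove that general REC is hard, using targets that are hard to sample. Goc and Flamich (2024) and Flamich and Wells (2024) bound the number of shared proposals that a sampler must inspect. Our lower bounds allow arbitrary codebooks and use factors that are easy to sample and to code. Without a query limit, the optimal codelength is known precisely (Sriramu and Wagner, 2024; Flamich et al., 2026). Flamich and Gündüz (2026) discuss the apparent tradeoff between the logarithmic term and runtime.

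Fast schemes exist in one dimension (Flamich, 2024), for targets confined to suitable boxes (Theis and Yosri, 2022; Flamich and Theis, 2023), and through polar codes (Sriramu et al., 2024; Rowan et al., 2026). Choosing bins according to their target mass follows He et al. (2024).

Several of our tools have precedents. The linear step in Theorem 4.2 is coding for stuck memory cells (Kuznetsov and Tsybakov, 1974), also used for erasure quantization (Martinian and Yedidia, 2003). Exposing points whose probability has grown too large adapts presampling (Unruh, 2007) and density-restoring partitions (Göös et al., 2017). Yamakawa and Zhandry (2022) also study the query cost of finding a codeword in a product of random sets, for particular codes. Our $n!$ chain-rule vectors are pointwise analogues of the vertices of a polymatroid (Edmonds, 1970).

## 6 Conclusions and Limitations

Factorization alone does not give fast REC with logarithmic overhead. Up to logarithmic factors, the cost of accessing a target one factor at a time is the spread (3). It depends on how the blockwise log density ratios fluctuate, which their means do not determine.

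The lower bounds concern the hardest channel with given spectra. They do not apply to Gaussian factors, whose parameters can be read with few queries, and we do not settle whether Gaussians admit logarithmic overhead in polynomial time. Our general scheme is efficient in queries, and we prove efficiency in time only for stopped targets. Finally, the general bounds differ by logarithmic factors, and their constants are too large to predict performance at current block sizes.

## A Proofs and Derivations

### A.1 Proof of Theorem 3.1

Put $\varepsilon=2^{-\sigma/4}$, and write $H_2$ for binary entropy. All heights are at most $\bar h=A+2\sigma$, and there are at most $4(L+1)\le8n$ rounds. By taking $C$ large, we may assume that $1/\varepsilon$ exceeds any fixed polynomial in $A$ and $\sigma$.

**Exactness.** Fix $X$ and an inlier $j$. Since $\min\{1,W_j\}+(W_j-1)^+=W_j$, its final list has density $W_j$ relative to an i.i.d. list from $P_j$. Each round draws the sub-bin from $\pi_j$, independently across blocks given the past. The final index is therefore drawn in proportion to its weight.

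The list and index consequently have the following *planted law*: the index is uniform, the selected candidate follows $Q'_j$, and the other candidates are independent samples from $P_j$. Mixing with the outlier case gives $Z\sim Q$.

**Outliers.** Since $\mathbb E\,2^{-\ell_j}\le1$, we have $\mathbb E\ell_j^+\le\mathbb E\ell_j+1$. Hence $\sum_j\mathbb P[\ell_j>A]\le1$, and the expected number of outliers is at most $N_T-L+1$.

The two conditional targets of block $j$ have disjoint supports. Their average divergence from $P_j$ is thus $D_{\rm KL}[Q_j\|P_j]+H_2(\alpha_j)$. By concavity,
$$\sum_j\mathbb E\,H_2(\alpha_j)\le\min\{n,\ \mathcal O((N_T+1)\log A)\}.$$

**Rejected lists.** All weights are below $2^{h_0-\sigma}$. For an i.i.d. list, $W_j$ therefore has mean $1$ and variance $v\le2^{-\sigma}/\alpha_j$. The rejection probability is $\delta=\mathbb E(W_j-1)^+\le\sqrt v$. By Jensen's inequality, the replacement law has divergence at most $\log(v/\delta^2)$, and $\delta\log(v/\delta^2)\le2\sqrt v$.

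The block is an inlier with probability $\alpha_j$, and $\alpha_j\sqrt v\le\varepsilon^2$. Summing over blocks, the expected number of replacements and their expected total divergence are both $\mathcal O(1)$.

**The descriptions are accurate.** Set $\eta_j=0$ for outliers. We claim that $\mathbb E\eta_j\le7\varepsilon$ in every round. For a drop of $\sigma$, rounding removes at most $2^{-\sigma}$.

Now fix $X$ and consider a longer drop, from $h$ to $h'$. The heights associated with each $v\in\mathcal C_j$ are either all at least $h$ or all at most $h'$. So every point is either *heavy*, with weight at least $2^{h+\sigma}$, or *light*, with weight below $2^{h'-\sigma}$. We use the planted law.

Suppose the selected candidate is heavy. The other candidates in its bin have expected total weight at most $2^h$. Taking the point mass at its sub-bin shows that $\eta_j$ has conditional mean at most $2^{-\sigma}\le\varepsilon$.

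The block is an inlier with a light selected candidate with probability $q=\mathbb E_{P_j}[w_j\mathbf 1\{\text{light}\}]$. If $q\le\varepsilon$, this case contributes at most $\varepsilon$. Suppose $q>\varepsilon$. By Markov's inequality, the bin contains a heavy candidate with probability at most $2^{-\sigma}\le\varepsilon$.

Temporarily replace the selected candidate by a fresh sample from $P_j$. The total light weight in each sub-bin is then a sum of independent terms in $[0,2^{h'-\sigma}]$, with mean $2^{h'}q$. By the Chernoff bound, all these sums are within a factor $1\pm\varepsilon$ of their mean, except with probability at most
$$2^{\bar h+1}\exp(-\varepsilon^22^\sigma q/3)\le2^{\bar h+1}e^{-1/(3\varepsilon)}\le\varepsilon.$$
Restoring the selected candidate changes one sum by at most $2^{h'-\sigma}\le\varepsilon2^{h'}q$. Outside the two exceptional events, $\pi_j$ therefore dominates $1-4\varepsilon$ times the uniform law. This proves the claim.

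**The joint calls.** Let $\mathcal U$ be the uniform law on the sub-bins. The entropy of the mixture $\pi_j$ exceeds the average entropy of its components by at most $H_2(\eta_j)$. So the law passed to PFR for block $j$ has expected divergence at most
$$(1-\eta_j)D_{\rm KL}[\tilde\pi_j\|\mathcal U]+\eta_j\bar h\le D_{\rm KL}[\pi_j\|\mathcal U]+H_2(\eta_j)+\eta_j\bar h .$$
Over all blocks and rounds, the last two terms contribute at most $8n^2(H_2(7\varepsilon)+7\varepsilon\bar h)=\mathcal O(1)$ in expectation.

The planted law has divergence $D_{\rm KL}[Q'_j\|P_j]$ from an i.i.d. list with an independent uniform index. By the chain rule, this bounds the expected sum of $D_{\rm KL}[\pi_j\|\mathcal U]$ over the rounds.

**Totals.** The expected total divergence of all PFR calls is at most $I+\sum_j\mathbb E H_2(\alpha_j)+\mathcal O(1)$, which is $\mathcal O(A)$. The expected number of calls is $\mathcal O(N_T+1)$. By (2) and concavity of the logarithm, a call of divergence $y$ costs at most $y+\mathcal O(\log A)+\mathcal O(y/A)$ bits. Sending a block's name, or the number of named blocks, costs $\mathcal O(\log A)$. Summing gives the stated codelength.

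Steps 2 and 3 need one query per coin and one per message bit, or $\mathcal O(I+n\log A)$ in expectation. Step 5 needs $\mathcal O(n^2(\sigma2^\sigma+\bar h))$ in total. Since $2^\sigma\le\sqrt T$, the sum is at most $T$. ∎

### A.2 Proof of Theorem 3.2

We prove a form that we will also use in Appendix A.3.

**Proposition A.1.** *Suppose a deterministic algorithm is given $K$, makes at most $T$ queries to the graph channel, and outputs $Z$. Let $\nu$ be any fixed distribution on $(\{0,1\}^m)^n$. Then (4) holds with $\log(1/\nu(Z))$ in place of $|M|$.*

To deduce the theorem, fix the shared and private randomness. By Kraft's inequality, some distribution $\nu$ satisfies $\nu(\operatorname{dec}(S,M))\ge2^{-|M|}$ for every message $M$.

*Proof.* We first fix $K$ and show that the output has an order in which each coordinate is surprising under $\nu$. We then count the profiles compatible with one output.

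**Step 1: enlarge the graphs.** Give every point $y$ of every block an independent $\operatorname{Exp}(1)$ variable $E_j(y)$. Generate $g_j(p)$ as the minimizer of $E_j(p,\cdot)$. Put $\xi=2m+2n$ and
$$A_j=\{y:E_j(y)\le\xi2^{-K_j}\}.$$
The events $\{y\in A_j\}$ are independent, with probabilities $\rho_j\le\xi2^{-K_j}$. For each $p$, the minimum exceeds the threshold with probability $e^{-\xi}$. Hence $G_j\subseteq A_j$ for all $j$, except with probability at most $n2^me^{-\xi}\le2^{-n}$.

**Step 2: expose likely points.** Pad the algorithm to exactly $T$ queries. An observer follows it and makes additional *tests* of the form "is $y\in A_j$?", which the algorithm does not see. A positive test is a *hit*.

A round begins with one query, say about block $j$. Then, as long as some untested $y$ satisfies
$$\mathbb P[y\in A_j\mid\text{all answers and tests so far}]>16\rho_j,$$
the observer tests the first such $y$. Every history is a product event across blocks, so this does not change the probabilities in other blocks. After the algorithm stops, round $T+j$ tests $Z_j$ if it is still untested, and does nothing else.

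There are $B=T+n$ rounds. Whenever a round concerning block $j$ begins,
$$\mathbb P[y\in A_j\mid\text{history}]\le16\rho_j\quad\text{for every untested }y.\tag{5}$$

Let $H$ count the hits in the first $T$ rounds. We show that $\mathbb E2^H\le2^{T/2}$. At a given history, let $\mathcal E$ be the intersection of the observed query outcomes, and $\mathcal F$ that of the observed test outcomes. Define
$$a=\mathbb P[\mathcal E\mid\mathcal F],\qquad\Phi=2^{\text{hits so far}}/\sqrt a .$$

A query outcome of conditional probability $p$ multiplies $a$ by $p$. So a query multiplies $\Phi$ in expectation by $\sqrt p+\sqrt{1-p}\le\sqrt2$.

At a test, a hit has some probability $p>16\rho_j$ given $\mathcal E\cap\mathcal F$, and probability $\rho_j$ given $\mathcal F$. By Bayes' rule, a hit multiplies $a$ by $p/\rho_j$, and a miss multiplies it by $(1-p)/(1-\rho_j)$. So the test multiplies $\Phi$ in expectation by
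$$2\sqrt{p\rho_j}+\sqrt{(1-p)(1-\rho_j)}\le\frac p2+1-\frac p2=1 .$$
The process is finite, $\Phi$ starts at $1$, and $a\le1$. Thus $\mathbb E2^H\le2^{T/2}$, and $\mathbb P[H>B]\le2^{-n}$.

**Step 3: hits are surprising.** For an ordering $\omega$ of the blocks and a point $z$, define
$$\theta^\omega_j(z)=-\log\nu(z_j\mid z_i:\ i\text{ precedes }j\text{ in }\omega),\qquad \Delta^\omega(z)=\sum_j\big(K_j-\theta_j^\omega(z)\big)^+ .$$
Conditional laws on null events are chosen arbitrarily. The chain rule gives $\sum_j\theta_j^\omega(z)=-\log\nu(z)$.

A *schedule* assigns distinct rounds $t_j\le B$ and ranks $i_j\le B$ to the blocks. It is *realized* if, for each $j$, round $t_j$ concerns block $j$ and contains at least $i_j$ hits. In that case, let $z_j$ be the $i_j$-th hit of that round. Let $\omega$ order the blocks by $t_j$.

Fix a schedule, and condition on the history before round $t_j$. If the schedule has been realized so far, this history determines the preceding coordinates. By (5), each value of $z_j$ has conditional probability at most $16\xi2^{-K_j}$. Moreover,
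$$2^{(K_j-\theta_j^\omega(z))^+}\le1+2^{K_j}\nu(z_j\mid\text{preceding coordinates}).$$
Taking the left side to be zero if the required hit does not occur, its conditional mean is at most $1+16\xi$. Iterating,
$$\mathbb E\big[\mathbf 1\{\text{realized}\}\,2^{\Delta^\omega(z)}\big]\le(1+16\xi)^n .$$

There are at most $B^{2n}$ schedules, and $2B^2(1+16\xi)\le66\cdot8^\tau\le2^{10\tau}$. By Markov's inequality and a union bound, every realized schedule has $\Delta^\omega(z)\le10n\tau$, except with probability $2^{-n}$.

Exclude the three exceptional events so far. If $Z\in G$, then each $Z_j$ was a hit in some round, so $Z$ comes from a realized schedule. Hence
$$Z\in G\quad\Longrightarrow\quad\Delta^\omega(Z)\le10n\tau\ \text{ for some }\omega.\tag{6}$$

**Step 4: count profiles.** Now let $K$ be random. Write $\Lambda=\lfloor K/s\rfloor$ and
$$R(\Lambda)=\log(1/\mu(\Lambda))-\log n!-n\log(256\tau/s).$$
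Except with probability $2^{-n}$, we have $\mu(\Lambda)\ge(2m+2)^{-n}$, and so $R(\Lambda)\le2n\tau$. Suppose also that $Z\in G$ and $-\log\nu(Z)\le D+R(\Lambda)$. Then (6) gives
$$\|K-\theta^\omega(Z)\|_1=-\log\nu(Z)-D+2\Delta^\omega(Z)\le22n\tau .$$

Put $b=22\tau/s+1$. Let $\Gamma(z)$ be the set of integer vectors within $\ell_1$-distance $nb$ of $\theta^\omega(z)/s$ for some $\omega$. We have shown that $\Lambda\in\Gamma(Z)$. The number of integer vectors within distance $nb$ of a point $y$ is at most
$$\sum_{v\in\mathbb Z^n}e^{\,n-\|v-y\|_1/b}\le\big(e(1+2b)\big)^n\le(128\tau/s)^n .$$
Thus $|\Gamma(z)|\le n!\,(128\tau/s)^n$.

Given $K$, a fixed $z$ belongs to $G$ with probability $2^{-D}$. If $-\log\nu(z)\le D+R(\Lambda)$, this probability is at most $\nu(z)2^{R(\Lambda)}$. The probability that some such $z\in G$ has $\Lambda\in\Gamma(z)$ is therefore at most
$$\sum_z\nu(z)\sum_{v\in\Gamma(z):\,\mu(v)>0}\mu(v)2^{R(v)}\le\frac{n!\,(128\tau/s)^n}{n!\,(256\tau/s)^n}=2^{-n}.$$
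Adding the four exceptional events proves the proposition. ∎

**From probabilities to overhead.** In an exact scheme, $Z\in G$ almost surely. Each fixed message decodes into $G$ with probability $2^{-D}$ given $K$ and $S$, so Kraft's inequality gives $\mathbb E2^{D-|M|}\le1$. Hence $\mathbb E(D-|M|)^+\le1$. For every $R\ge0$,
$$\mathbb E|M|-I\ge R\cdot\mathbb P\big[|M|>D+R\big]-1.\tag{7}$$

**Remark A.2 (Known divergences).** Add to each block a coordinate $u\in\{1,\dots,m\}$ that is uniform under both $P_j$ and $Q_j$. Let the $k_j$ be independent uniform permutations of $\{1,\dots,m\}$. Given $u$, let $Q_j$ be uniform on an independent random graph with $k_j(u)$ output bits. Then $D_{\rm KL}[Q_j\|P_j]=(m+1)/2$ for every input.

Inequality (4) still holds, with $K_j=k_j(u_j)$ read at the output and $\mu$ computed from a uniform profile. In Steps 1–3, fix the permutations and let $K_j$ and $\rho_j$ depend on the point. The choice of $\xi$ absorbs the extra factor $m$ in Step 1. In Step 4, no profile is rare, and a fixed point has profile $k$ and lies in the support with probability $m^{-n}2^{-\sum_jk_j}$.

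### A.3 Proof of Theorem 3.3

Write $N=N_T$, and put
$$b=\lceil\log(n(m+1))\rceil,\qquad w=N/(2b),\qquad n'=\lfloor w/2^{14}\rfloor .$$
We show that the overhead is at least $n'/2-1$ when $n'\ge5$. Since $b\le3\log(n+m)$, this suffices. For $n'<5$, the theorem follows from (7) with $R=0$.

**Choose the blocks.** For each $j$, group the values of $\Lambda_j$ by whether their probability lies in $(2^{-i},2^{1-i}]$, for $i=1,\dots,b$. The ungrouped values have total probability at most $1/n$. Call a group *large* if it contains at least $w$ values. The other groups together contain at most $\lfloor N/2\rfloor$ values.

Using $L=\lfloor N/2\rfloor$ in (3), the expected number of blocks whose level lies in a large group is at least $N/2-1$. The blocks are independent and $N\ge2^{15}n'$. By Chebyshev's inequality, there are at least $n'$ such blocks with probability at least $7/8$. On this event, let $J$ be the first $n'$ of them.

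**Absorb the other blocks.** Condition on the shared and private randomness, on the group of every block, and on $(K_j,g_j)$ for $j\notin J$. The blocks in $J$ still form a graph channel. Each value of their level vector has conditional probability at most $(2/w)^{n'}$.

Let $D'=\sum_{j\notin J}K_j$. Give a message $M$ weight $2^{D'-|M|}$ if its decoded coordinates outside $J$ all lie in their graphs, and weight zero otherwise. Let $W$ be the total weight. Let $\nu$ be the law of the decoded coordinates in $J$ under the normalized weights. Both $W$ and $\nu$ are determined by the conditioning.

Averaging over the graphs outside $J$, Kraft's inequality gives $\mathbb E[W\mid S,K]\le1$. So $W\le2^{n'}$ except with probability $2^{-n'}$. When this holds and $|M|\le D+n'$, we have
$$\log(1/\nu(Z_J))\le|M|-D'+n'\le\sum_{j\in J}K_j+2n'.\tag{8}$$

**Apply the proposition.** Stop the sender after $8T$ queries. This changes its output with probability at most $1/8$. Apply Proposition A.1 to the blocks in $J$, with $s=\sigma$. Here $\sigma\le\tau\le\log(9T)\le8\sigma$, so the excess over $\sum_{j\in J}K_j$ in (4) is at least
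$$n'\log(w/2)-n'\log n'-11n'\ge2n'.$$
With (8), this gives
$$\mathbb P\big[|M|\le D+n'\big]\le\tfrac18+\tfrac18+6\cdot2^{-n'}\le\tfrac12 .$$
Now apply (7). ∎

### A.4 Proof of Corollary 4.1

**Upper bound.** The function $\psi(y)=y+(2^{-y}-1)\log e$ is nonnegative, and $\psi(y)\ge y/2$ for $y\ge3$. Also, $\mathbb E\psi(\ell_j)\le\mathbb E\ell_j$. Covering levels $0,\dots,L-1$ and applying Markov's inequality gives
$$N_T\le L+2I/(L\sigma).$$
Alternatively, cover the at most $2L+1$ levels arising from $|\ell_j-\mathbb E\ell_j|\le L\sigma$. Chebyshev's inequality gives
$$N_T\le2L+1+V/(L\sigma)^2.$$
Optimizing over $L\ge1$ and using $N_T\le n$, we obtain $N_T=\mathcal O(n_*+1)$. Apply Theorem 3.1.

**Lower bound.** Let $n'=\lfloor cn_*\rfloor$, which we may assume is at least $4$. Take a graph channel with $n'$ blocks, $m=2^{12}n'\sigma$, and independent $K_j$ uniform on $\{0,\dots,m-1\}$. For small $c$,
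$$I\le2^{11}n'^2\sigma\le I_0,\qquad V\le2^{24}n'^3\sigma^2\le V_0,\qquad n'+m\le T.$$
Stop the sender after $8T$ queries and use (4) with $s=\sigma$. As in Appendix A.3, $256\tau/s\le2^{11}$, so the excess over $D$ is at least $n'$. Hence
$$\mathbb P\big[|M|\le D+n'\big]\le\tfrac18+5\cdot2^{-n'}\le\tfrac12 .$$
By (7), the overhead is at least $n'/2-1$. ∎

### A.5 Proof of Theorem 4.2

The shared randomness contains:

- all the variables $U_j$;
- a uniform vector $s_t\in\mathbb F_2^n$ for each $t\le m$;
- a sequence of independent uniform matrices in $\mathbb F_2^{f\times n}$ for each $1\le f\le n$.

**Encoding.** In round $t$, the sender chooses the vector $u_t\in\mathbb F_2^n$ of the $t$-th bits of all blocks. Let $F_t$ be the set of blocks whose $t$-th bit is still fair, and let $f_t=|F_t|$. The subroutine supplies the entries outside $F_t$. If $f_t=0$, the sender transmits $u_t$ directly.

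Otherwise, it takes the first matrix $H$ with $f_t$ rows whose columns in $F_t$ form an invertible matrix. It solves
$$Hu_t=(s_{t,1},\dots,s_{t,f_t})^\top$$
for the entries in $F_t$. The solutions of this system in $\mathbb F_2^n$ form a bin of size $2^{n-f_t}$. The sender identifies $u_t$ within the bin by its $n-f_t$ non-pivot coordinates, using the reduced row echelon form of $H$.

**Exactness.** Given the past and $H$, the vector $s_t$ is uniform. The entries in $F_t$ are therefore independent fair bits. The blocks evolve exactly as in their independent generating procedures.

**Codelength.** The message starts with the sorted profile. It has $\binom{n+w-1}{n}$ possible values and determines every $f_t=|\{j:K_j\le m-t\}|$.

The sets $F_t$ are nested, so a new matrix is needed only when $f_t$ takes a new positive value. This happens at most $\min\{n,w,m\}$ times, each time with a matrix sequence that has not yet been inspected. A square uniform binary matrix is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>0.288$. Sending its position in unary thus costs fewer than $3.5$ bits in expectation.

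The remaining length is $\sum_t(n-f_t)=\sum_jK_j$, which has mean $I$. The receiver can parse these parts in order and recover every $u_t$. Enumerative coding of the sorted profile and Gaussian elimination both take polynomial time. ∎
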